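\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\supp}{\mathsf{supp}}
\newcommand{\runin}[1]{\smallskip\noindent{\bf #1}}

\begin{document}

\title{A Short Proof of Strong Determinacy for Countable Turn-Based Stochastic Games with Almost-Sure Borel Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider turn-based stochastic games with Borel objectives on countable, possibly infinitely branching graphs. Kiefer, Mayr, Shirmohammadi and Wojtczak proved that in such a game either the maximizer has a strategy that achieves the objective with probability~$1$ against every opposing strategy, or the minimizer has a strategy that keeps this probability below~$1$ against every opposing strategy.

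We give a short proof of this theorem by one reduction to a game without chance. At each random state the minimizer proposes a distribution and the maximizer selects a state from its support. To win, the minimizer must violate the objective while keeping the likelihood ratio of the proposed to the true probabilities bounded. Apart from Borel determinacy of non-stochastic games, the proof uses only elementary probability. The winning strategies it produces are deterministic.
\end{abstract}

\begin{IEEEkeywords}
stochastic games, strong determinacy, almost-sure objectives, Borel determinacy
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

\runin{Stochastic games.}
In a turn-based stochastic game, a maximizer~$\Box$, a minimizer~$\Diamond$ and chance move a token through a graph, each from their own states. Player~$\Box$ wants the resulting infinite path to lie in a given Borel set~$\E$, and player~$\Diamond$ wants the opposite. Throughout this paper the graph is countable and may be infinitely branching.

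\runin{Weak and strong determinacy.}
By work of Martin~\cite{Martin98} and of Maitra and Sudderth~\cite{MS98}, these games have a value. This property, \emph{weak determinacy}, is derived from Martin's earlier theorem that Borel games without chance are determined~\cite{Martin75}. The value does not tell us who wins if player~$\Box$ must achieve~$\E$ with probability exactly~$1$, because a value of~$1$ need not be attained. \emph{Strong determinacy} of this almost-sure objective means that whenever player~$\Box$ has no winning strategy, a single strategy of player~$\Diamond$ defeats all strategies of player~$\Box$.

Gimbert and Horn~\cite{GH10} established this property for finite games with prefix-independent Borel objectives. Kiefer, Mayr, Shirmohammadi and Wojtczak~\cite[Theorem~2]{KMSW17} proved it for all countable games and all Borel objectives. Their theorem is the subject of this paper.

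\runin{Earlier proofs.}
The proof in~\cite{KMSW17} unfolds the game into a forest and deletes states of value less than~$1$ in a transfinite iteration, appealing to weak determinacy at every stage. The strategy of player~$\Diamond$ is built by transfinite induction. The strategy of player~$\Box$ is a limit of the reset strategies of~\cite{GH10}. It is analysed by bounding the probability of a further reset and applying L\'evy's zero-one law.

Recently Ashkenazi-Golan, Flesch, Predtetchinski, Solan and Solan~\cite[Theorem~5.4]{AFPSS26} proved the corresponding statement for Blackwell games, which have simultaneous moves and finite action sets. They also discuss an extension to games with states. Their final deduction is short, but it rests on a new determinacy theorem for payoffs that are unbounded on one side and may be infinite. To obtain that theorem they adapt the proof of~\cite{MS98}, replacing martingale convergence by a limit theorem for pathwise-bounded submartingales that satisfy a compactness condition.

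\begin{table*}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|p{3.3cm}|p{4.5cm}|p{6.2cm}|}
\hline
Proof & Setting & Determinacy theorem applied & Other tools \\ \hline
\cite{KMSW17} & turn-based, countable & weak determinacy of stochastic games \cite{Martin98,MS98} & transfinite sequence of subgames, reset strategies, L\'evy's zero-one law \\ \hline
\cite{AFPSS26} & simultaneous moves, finite action sets & determinacy for one-sidedly unbounded payoffs (Theorems 4.1 and 4.3 there) & limit theorem for pathwise-bounded submartingales (Theorem 6.1 there) \\ \hline
this paper & turn-based, countable & Borel determinacy \cite{Martin75}, for one game without chance & one-step selection (Lemma~\ref{lem:select}), change of measure, Markov's inequality \\ \hline
\end{tabular}
\caption{Ingredients of the proofs of strong determinacy for almost-sure Borel objectives.}
\label{tab:overview}
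\end{table*}

\runin{Our contribution.}
We prove the theorem of~\cite{KMSW17} in full, directly from Borel determinacy; see Table~\ref{tab:overview}. We construct one countable game without chance and turn a winning strategy of either player in it into a winning strategy of the same player in the stochastic game. Values, ordinals, resets and martingale limit theorems do not occur. In particular, the argument replaces both the proof in~\cite{KMSW17} and its reliance on weak determinacy.

\runin{Origins of the method.}
Replacing chance by an offer of one player and a reply of the other is Martin's idea~\cite{Martin98,Martin03}. So is the infimum argument in Lemma~\ref{lem:select}; see also~\cite[Lemma~2.3]{CFJSS19}. Certifying that a set is null by an unbounded martingale goes back to Ville~\cite{Ville39}, whose maximal inequality we reprove in the form we need. Shafer and Vovk~\cite[Chapter~4]{SV01} apply Borel determinacy to betting games of this kind. For finite games with almost-sure parity objectives, a reduction to games without chance was given in~\cite{CJH03}.

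The work closest to ours is~\cite{AFPSS26}, which already combines Martin's method with boundedness along each individual play. Our simplification comes from aiming directly at the almost-sure question and taking the offers to be probability distributions. The offers of player~$\Diamond$ then define a second measure on plays. The classical comparison of two measures through their likelihood ratio gives a positive probability in one line, namely~\eqref{eq:positive} below.

\section{Preliminaries}\label{sec:prelim}

A \emph{game} $\G$ consists of a countable set of states $S=S_\Box\uplus S_\Diamond\uplus S_\bigcirc$, a transition relation~$\longrightarrow$ on~$S$ without dead ends, and, for each \emph{random} state $s\in S_\bigcirc$, a probability distribution $P(s)$ on the successors of~$s$. We write $\supp(q)$ for the set of points to which a distribution~$q$ gives positive probability.

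\runin{Strategies.}
\emph{Plays} are the infinite paths of the graph, and \emph{partial plays} are its nonempty finite paths. A \emph{strategy}~$\sigma$ of player~$\Box$ maps each partial play ending in a state $s\in S_\Box$ to a distribution on the successors of~$s$. A strategy~$\pi$ of player~$\Diamond$ does the same for $S_\Diamond$. A strategy is \emph{deterministic} if it uses only point masses, which we identify with states. A path is \emph{consistent} with a deterministic strategy if all moves of the player concerned are the prescribed ones.

\runin{Probability Measure and Objectives.}
An \emph{objective} is a Borel set $\E\subseteq S^\omega$, where $S^\omega$ has the product of the discrete topologies. An initial state~$s_0$ and strategies $\sigma,\pi$ determine a Borel probability measure $\PP=\PP_{\G,s_0,\sigma,\pi}$ on the plays from~$s_0$, as follows. For a partial play $w=s_0\cdots s_n$, the probability $\PP(w)$ of the set of plays extending~$w$ is a product with one factor for each $i<n$. This factor is $\sigma(s_0\cdots s_i)(s_{i+1})$, $\pi(s_0\cdots s_i)(s_{i+1})$ or $P(s_i)(s_{i+1})$, according as $s_i$ lies in $S_\Box$, $S_\Diamond$ or $S_\bigcirc$.

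\section{Determinacy}\label{sec:det}

\subsection{Borel Determinacy and Strong Determinacy}

The only result about games that we take from the literature is the following.

\begin{theorem}[Martin~\cite{Martin75}; see {\cite[Theorem~20.5]{Kechris95}}]\label{thm:martin}
Consider a countable game without random states, a Borel objective and an initial state. Either player~$\Box$ has a deterministic strategy such that all plays consistent with it lie in the objective, or player~$\Diamond$ has a deterministic strategy such that no play consistent with it lies in the objective.
\end{theorem}

The usual formulation has alternating moves on a tree. One passes to it by unfolding the graph and inserting forced dummy moves. From Theorem~\ref{thm:martin} we derive:

\begin{theorem}[cf.~{\cite[Theorem~2]{KMSW17}}]\label{thm:main}
Let $\G$ be a countable turn-based stochastic game, possibly infinitely branching, let $\E$ be a Borel objective, and let $s_0$ be a state. Exactly one of the following holds.
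\begin{enumerate}
\item[(a)] Player~$\Box$ has a strategy $\hat\sigma$ with $\PP_{\G,s_0,\hat\sigma,\pi}(\E)=1$ for all strategies~$\pi$.
\item[(b)] Player~$\Diamond$ has a strategy $\hat\pi$ with $\PP_{\G,s_0,\sigma,\hat\pi}(\E)<1$ for all strategies~$\sigma$.
\end{enumerate}
In either case the winning strategy can be chosen deterministic.
\end{theorem}

Without random states, this statement gives back Theorem~\ref{thm:martin}. Thus we assume only the non-stochastic case, and everything that concerns chance is proved below.

\subsection{A Game Without Chance}

An \emph{offer} at a random state~$s$ is a probability distribution~$q$ with rational values whose support is a finite subset of $\supp(P(s))$. We obtain a game~$\G^*$ from~$\G$ by giving each random state~$s$ to player~$\Diamond$ and replacing its outgoing transitions by
\[
s\longrightarrow(s,q)\longrightarrow t
\qquad(q\text{ an offer at }s,\ t\in\supp(q)).
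\]
The new states $(s,q)$ belong to player~$\Box$. The game~$\G^*$ is countable and has no random states.

The \emph{trace} of a path of~$\G^*$ from~$s_0$ is the path of~$\G$ obtained by erasing the new states. A \emph{lift} of a partial play~$w$ of~$\G$ from~$s_0$ is a partial play of~$\G^*$ from~$s_0$ that has trace~$w$ and ends in~$S$. The \emph{weight} of a partial play~$u$ of~$\G^*$ is the likelihood ratio
\[
L(u):=\prod \frac{q(t)}{P(s)(t)}\ \in\ (0,\infty),
\]
with one factor for each step of~$u$ of the form $(s,q)\longrightarrow t$. A play of~$\G^*$ from~$s_0$ belongs to the objective~$\E^*$ if
\begin{quote}
its trace lies in~$\E$, or the weights of its prefixes are unbounded.
\end{quote}
The set~$\E^*$ is Borel, since the trace depends continuously on the play and unboundedness is a countable intersection of open conditions.

\begin{example}
Let player~$\Box$ move from~$s_0$ to any one of the random states $r_1,r_2,\ldots$, where $r_k$ leads to a target state or to $r_{k-1}$ with probability~$1/2$ each. The target and $r_0$ are absorbing states of player~$\Box$, whose objective is to reach the target. Player~$\Box$ can succeed with probability arbitrarily close to~$1$, but not almost surely. In~$\G^*$, player~$\Diamond$ wins by always offering the point mass on the next lower state. If the play begins with $s_0r_k$, the weight rises to~$2^k$ and stays there. So the bound on the weights must be allowed to depend on the play.

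Now let $r_0$ lead back to~$s_0$ instead. Then the target is reached almost surely. In~$\G^*$, player~$\Box$ wins by selecting the target whenever it is in the support of an offer. If it never is, the weight doubles at each offer and is unbounded.
\end{example}

In~$\G$, the successor of a random state is drawn by chance. To follow a strategy from~$\G^*$, player~$\Box$ will pretend to have selected that successor in reply to some offer. The next lemma supplies offers for which the expected weight hardly grows.

\begin{lemma}\label{lem:select}
Let $s$ be a random state, let $X=\supp(P(s))$, and let $\varepsilon>0$. Suppose that $f$ assigns to each offer~$q$ at~$s$ a state $f(q)\in\supp(q)$. Then there are offers $(q_t)_{t\in X}$ at~$s$ with $f(q_t)=t$ for all $t\in X$ and
\[
\sum_{t\in X}q_t(t)\le 1+\varepsilon .
\]
\end{lemma}

\begin{proof}
For $t\in X$ put $a(t):=\inf\{q(t)\mid f(q)=t\}$. The set is nonempty because $f$ maps the point mass on~$t$ to~$t$.

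Suppose that $\sum_t a(t)>1$. Then there are a finite set $Y\subseteq X$ and rationals $0<b(t)\le a(t)$, for $t\in Y$, whose sum~$B$ exceeds~$1$. Now $q:=b/B$ is an offer with support~$Y$, and $t:=f(q)$ satisfies $a(t)\le q(t)<b(t)\le a(t)$, a contradiction.

Hence $\sum_t a(t)\le1$, and it suffices to choose each $q_t$ with $f(q_t)=t$ and $q_t(t)\le a(t)+\varepsilon P(s)(t)$.
\end{proof}

\subsection{Winning Strategies}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Playing $\hat\sigma$ against $\hat\pi$ shows that (a) and~(b) exclude each other. By Theorem~\ref{thm:martin}, one of the players has a deterministic winning strategy from~$s_0$ in~$\G^*$ with objective~$\E^*$. We show that the same player wins in~$\G$. All paths below start in~$s_0$.

\runin{Strategy $\hat\pi$:}
Suppose that player~$\Diamond$ wins~$\G^*$ with~$\pi^*$. Since $\pi^*$ dictates all offers, a partial play~$w$ of~$\G$ has at most one lift consistent with~$\pi^*$. Denote this lift by~$w^*$ when it exists. In that case, put $\hat\pi(w):=\pi^*(w^*)$ if $w$ ends in $S_\Diamond$, and let $q_w$ be the offer that $\pi^*$ makes after~$w^*$ if $w$ ends in $S_\bigcirc$. When $w^*$ does not exist, choose the successor $\hat\pi(w)$ or the offer~$q_w$ arbitrarily.

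Fix any strategy~$\sigma$ and let $\PP:=\PP_{\G,s_0,\sigma,\hat\pi}$. Define a probability measure~$\QQ$ in the same way as~$\PP$, except that the random move after a partial play~$w$ has distribution~$q_w$. By induction on the length of~$w$, if $\QQ(w)>0$ then $w^*$ exists and
\[
\QQ(w)=L(w^*)\,\PP(w).
\]
Indeed, a step of positive $\QQ$-probability is a move of player~$\Box$, the move $\hat\pi(w)$, or a random move into $\supp(q_w)$. Each of these extends the lift consistently with~$\pi^*$, and only the last contributes different factors to $\QQ$ and~$\PP$.

Let $W_n$ be the set of partial plays~$w$ with $n$ steps and $\QQ(w)>0$, and let $F_n$ be the set of plays with a prefix in~$W_n$. The sets~$F_n$ decrease and have $\QQ$-measure~$1$, so $F:=\bigcap_nF_n$ has $\QQ$-measure~$1$. For $x\in F$, the lifts of the prefixes of~$x$ form a play of~$\G^*$ that has trace~$x$ and is consistent with~$\pi^*$. As $\pi^*$ is winning, we have $x\notin\E$ and
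\[
M(x):=\sup\{L(w^*)\mid w\text{ is a prefix of }x\}<\infty .
\]
Therefore, for every~$n$,
\begin{equation}\label{eq:positive}
\PP(F_n)=\sum_{w\in W_n}\frac{\QQ(w)}{L(w^*)}\ \ge\ \int_F\frac{1}{M}\,d\QQ\ >\ 0 .
\end{equation}
The integral does not depend on~$n$, so $\PP(F)>0$. Since $F$ is disjoint from~$\E$, this proves~(b).

\runin{Strategy $\hat\sigma$:}
Suppose that player~$\Box$ wins~$\G^*$ with~$\sigma^*$. We define~$\hat\sigma$ recursively, and along with it we choose a lift~$w^*$ consistent with~$\sigma^*$ for each partial play~$w$ that can arise under~$\hat\sigma$. The lift of~$s_0$ is~$s_0$. Suppose that $w^*$ has been chosen for $w=s_0\cdots s_n$.
\begin{itemize}
\item If $s_n\in S_\Box$, let $t:=\sigma^*(w^*)$, and put $\hat\sigma(w):=t$ and $(wt)^*:=w^*t$.
\item If $s_n\in S_\Diamond$, put $(wt)^*:=w^*t$ for every successor~$t$ of~$s_n$.
\item If $s_n\in S_\bigcirc$, apply Lemma~\ref{lem:select} with $\varepsilon=2^{-n}$, where $f(q)$ is the move of~$\sigma^*$ after the partial play $w^*\,(s_n,q)$. Put $(wt)^*:=w^*\,(s_n,q_t)\,t$ for every $t\in\supp(P(s_n))$. This lift is consistent with~$\sigma^*$ because $f(q_t)=t$.
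\end{itemize}
Elsewhere, let $\hat\sigma$ choose an arbitrary successor.

Fix any strategy~$\pi$ and let $\PP:=\PP_{\G,s_0,\hat\sigma,\pi}$, with expectation~$\Ex$. Almost surely, every prefix of the play $s_0s_1\cdots$ has been given a lift. These lifts form a play of~$\G^*$ that is consistent with~$\sigma^*$ and so lies in~$\E^*$. The weights of its prefixes are the numbers $L_n:=L((s_0\cdots s_n)^*)$. To prove~(a), it thus suffices to show that $\sup_nL_n<\infty$ almost surely.

If $s_n$ is not random then $L_{n+1}=L_n$. If $s_n$ is random, then with probability $P(s_n)(t)$ the next state is~$t$ and the weight is multiplied by $q_t(t)/P(s_n)(t)$. The expected factor is then $\sum_tq_t(t)\le1+2^{-n}$. In both cases,
\begin{equation}\label{eq:growth}
\Ex[L_{n+1}\mid s_0\cdots s_n]\le(1+2^{-n})\,L_n .
\end{equation}
For $K>0$, let $T$ be the first~$n$ with $L_n\ge K$, or $\infty$ if there is none. Whether $T>n$ depends only on $s_0\cdots s_n$, so \eqref{eq:growth} also holds for the stopped sequence $L_{\min(n,T)}$. Markov's inequality and $L_0=1$ give
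\[
K\cdot\PP(T\le n)\le\Ex[L_{\min(n,T)}]\le\prod_{i=0}^{n-1}(1+2^{-i})\le e^2 .
\]
Letting $n\to\infty$ yields $\PP(\sup_nL_n=\infty)\le e^2/K$. Since $K$ is arbitrary, this probability is~$0$.
\end{proof}

\section{Conclusions and Open Problems}\label{sec:concl}

For a countable turn-based game~$\G$ with a Borel objective, the winner of the almost-sure objective is the winner of the non-stochastic game~$\G^*$. Strong determinacy is therefore inherited from Borel determinacy. Exchanging the players and complementing the objective gives the same conclusion for positive-probability objectives. For thresholds strictly between $0$ and~$1$, strong determinacy fails already for finitely branching B\"uchi games~\cite[Theorem~3]{KMSW17}.

Our strategies may depend on the whole history, so the proof does not recover the results of~\cite{KMSW17} on memoryless strategies in finitely branching reachability and B\"uchi games. We leave open whether~$\G^*$ can be used to shorten those proofs as well. We have also not treated simultaneous moves, and it would be interesting to have an equally direct proof of~\cite[Theorem~5.4]{AFPSS26}.

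\end{document}
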